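# Speed limits for critical windows: how fast can a feature emerge in a diffusion model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models settle the features of their output during short stretches of sampling called *critical windows*. Li and Chen (2024) located these windows for mixtures of strongly log-concave distributions. We determine how narrow they can be.

Consider a mixture of $K\le e^d$ log-concave distributions in $\mathbb R^d$, and a feature carried by a fraction $w\in[1/K,1/3]$ of the data. We prove that the narrowest possible window, measured in log signal-to-noise ratio, has width

$$\Theta\left(\frac{1}{\sqrt{\ln K\,\ln(1/w)}\;\ln(e+d/\ln K)}\right).$$

The lower bound on the width needs no separation, smoothness or strong log-concavity. For polynomially many components it improves the distribution-free scale $d^{-1/2}$ to $1/\mathrm{polylog}(d)$. For Gaussian components with arbitrary covariances, the factor $\ln(e+d/\ln K)$ disappears. The matching examples have well-conditioned components, and two such components already produce a window of width $O(1/\ln d)$.

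## 1 Introduction

A diffusion model generates data by reversing a process that gradually adds Gaussian noise. Although the dynamics are continuous, experiments show that attributes such as the class or background of an image are fixed within a small range of noise levels (Georgiev et al., 2023; Raya and Ambrogioni, 2023; Biroli et al., 2024; Sclocchi et al., 2024).

Li and Chen (2024) gave a rigorous account of this for mixtures of strongly log-concave distributions. They identified plateaus: intervals of noise levels on which noising and then denoising a sub-population yields one fixed sub-mixture. Features are decided in the transitions between plateaus, and we reserve the term *critical window* for these transitions.

Their theory says when a transition happens, but it does not limit how abrupt the transition can be. Two examples mark out the range. For two spherical Gaussians, the window has constant width in every dimension. For exponentially many random points in $\mathbb R^d$, it has width about $d^{-1/2}$ (Xun and Price, 2026; Chen and Wang, 2026). It is unclear which example a log-concave mixture should resemble, since even two log-concave densities can differ in complicated ways along all $d$ coordinates. This leads to our question:

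> *How **narrow** can a critical window be when the data is a mixture of $K$ log-concave distributions?*

As in Li and Chen's work, the reverse process is run in continuous time with the exact score.

### 1.1 General framework

Let $p=\sum_{i=1}^K w_ip^i$. A *feature* is a nonempty set $S\subset[K]$, with weight $w_S=\sum_{i\in S}w_i$ and sub-mixture $p^S=\sum_{i\in S}w_ip^i/w_S$. Draw a sample from $p^S$, run the forward process for time $t$, and then run the reverse process of $p$ for time $t$. The law of the result is denoted by $p[S^{\langle t\rangle}]$. It travels from $p^S$ to $p$ as $t$ grows.

We measure time by the log noise-to-signal ratio

$$\tau(t)=\ln(e^{2t}-1).$$

Differences of $\tau$ do not depend on the noise schedule or on the units of the data. For $t\ge 1/2$, they agree with differences of $t$ up to a factor between $2$ and $4$.

**Windows and their width.** We call $[t,t']$ a *window* for $S$ if $\mathrm{TV}(p[S^{\langle t\rangle}],p[S^{\langle t'\rangle}])\ge 1/4$. Its *width* is $\tau(t')-\tau(t)$. Throughout, $K\ge2$ and

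$$k=\min(\ln K,\,d).$$

### 1.2 Our contributions

We prove a speed limit for the curve $t\mapsto p[S^{\langle t\rangle}]$, and we construct mixtures that attain it.

**A speed limit for log-concave mixtures.**

**Theorem 1** (Informal, see Theorems 10 and 11). *Suppose the components are log-concave, and let $L=\ln(2/w_S)$. As a function of $\tau$, the law $p[S^{\langle t\rangle}]$ moves in total variation at speed*

$$O\Big(\sqrt{L(L+k)}\;\ln(e+d/k)\Big).$$

*If the components are Gaussian, the factor $\ln(e+d/k)$ can be dropped.*

A very narrow window therefore certifies that the data has very many components. If a feature of constant weight has a window of width $d^{-\alpha}$, then $\ln K\gtrsim d^{2\alpha}/\ln^2 d$.

Here is the idea of the proof. Each noisy component can move at speed $\sqrt d$, but motion shared by all the competing components has no effect on which one is chosen. We cancel the shared motion by comparing the true component with a *decoy*, which is a label drawn from the posterior at a slightly higher noise level. What remains is controlled by the gradient and Hessian of the log-likelihood ratio between the two.

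The label carries only $\ln K$ nats, and this bounds the gradient on average over noise levels. Log-concavity converts the average into a bound at every noise level. It forces the relative Fisher information of two components to be nearly log-convex in time, so fast decay now implies fast decay earlier. A decay rate much larger than $\ln d$ would require the Hessian to have been impossibly large at half the noise variance.

**Matching constructions.**

**Theorem 2** (Informal, see Theorem 12 and Corollary 13). *For every $K$, every large $d$, and every $w\in[e^{-k}/3,1/3]$, some mixture of at most $K$ well-conditioned strongly log-concave distributions has a feature of weight at least $w$ with a window of width*

$$O\Big(1\big/\big(\sqrt{k\ln(1/w)}\,\ln(e+d/k)\big)\Big).$$

The table lists some special cases. Its middle three rows assume $\ln K\le d^{0.9}$.

| Components | Weight of the feature | Narrowest window |
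|---|---|---|
| $2$ log-concave | constant | $1/\ln d$ |
| $K$ Gaussian, $K$ large | constant | $1/\sqrt{\ln K}$ |
| $K$ log-concave | constant | $1/(\sqrt{\ln K}\,\ln d)$ |
| $K$ log-concave | at least $1/K$ | $1/(\ln K\,\ln d)$ |
| $e^{d}$ or more | constant | $1/\sqrt d$ |

The first row shows that a sharp transition does not need many modes. It can also come from a faint, high-frequency difference between just two components.

## 2 Related work

**Comparison to Li and Chen (2024).** We use their data model and their object $p[S^{\langle t\rangle}]$. Their bounds on the plateaus give *upper* bounds on window widths in terms of separation between components. Li, Karan and Chen (2025) extended such bounds to general stochastic localization samplers. Biroli et al. (2024) and Achilli et al. (2026) predict transition times using statistical physics. We prove *lower* bounds on the width, uniformly over the mixture. Our proof starts from a formula for the derivative in the noise level, a version of which appears for class transition probabilities in Middleton et al. (2026).

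**The scale $d^{-1/2}$.** Xun and Price (2026) and Chen and Wang (2026) use windows of width $\tilde\Theta(d^{-1/2})$ for random codebooks to study query complexity. Gao and Jiao (2026) consider arbitrary data. They show that the denoiser is analytic in the noise scale within relative radius of order $1/(\sqrt{dL}+L)$ with probability $1-e^{-L}$, and that this is sharp. This distribution-free scale is the best earlier limit we know of that applies to general log-concave mixtures, even for $K=2$. Our Lemma 9 and the last row of the table are forms of it, and we do not claim them as new. For spherical Gaussian mixtures, there are also discretization bounds that depend on $\ln K$ in place of $d$; see Aghapour and Bayraktar (2026) and the references there.

**Log-concave measures under the heat flow.** Klartag and Putterman (2021) proved that the Rayleigh quotient of a conditional expectation decreases along the heat flow of a log-concave measure. Lemma 8 adapts their argument to the difference of two scores. Arguments of this type go back to Agmon and Nirenberg (1967) and Poon (1996). The third-moment estimate in Lemma 3 is standard in stochastic localization (Eldan, 2013). Lemma 6 is a change of variables in the spirit of Ramer (1974).

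**Random coding.** The analysis of our examples uses ideas from channel coding and soft covering (Han and Verdú, 1993). The factor $\sqrt{\ln K}$ is the familiar second-order term of Polyanskiy, Poor and Verdú (2010).

## 3 Technical preliminaries

### 3.1 Probability and diffusion basics

**Probability notation.** The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\|\cdot\|_F$ is the Frobenius norm. A density $q$ is $1/\sigma^2$-*strongly log-concave* if $q(x)e^{\|x\|^2/2\sigma^2}$ is log-concave. We use three standard facts about such $q$ (Bakry, Gentil and Ledoux, 2014; Saumard and Wellner, 2014):

- the Poincaré inequality $\mathrm{Var}_q\varphi\le\sigma^2\,\mathbb E_q\|\nabla\varphi\|^2$;
- Talagrand's inequality $\mathrm W_2^2(\nu,q)\le2\sigma^2\,\mathrm{KL}(\nu\|q)$;
- the convolution $q*\mathcal N(0,u\,\mathrm{Id})$ is $1/(\sigma^2+u)$-strongly log-concave.

If $\mathbb Q\le\mathbb P/w$ are probability measures, Jensen's inequality gives

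$$\mathbb E_{\mathbb Q}U\le\ln(1/w)+\ln\mathbb E_{\mathbb P}\,e^U.\tag{1}$$

**Diffusion model basics.** The forward process is $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $X_0=X$. Started from $X_t$, the reverse SDE outputs a sample from the posterior of $X$ given $X_t$. Observing $X_t$ is equivalent to observing

$$Y_s=X+B_s,\qquad s=e^{2t}-1=e^{\tau(t)}.$$

We work with $Y$ except in Section 6 and Appendix A.6, and write $q_u=q*\mathcal N(0,u\,\mathrm{Id})$.

All our distributions have finite moments of every order. Derivatives of $\ln q_u$, and of posterior expectations of bounded functions, then grow at most polynomially in $y$, locally uniformly in $u>0$. This follows from $\mathbb E[\|X-y\|^m\mid Y_u=y]\le\mathbb E\|X-y\|^m$, as in Lemma 2.2 of Klartag and Putterman (2021). It justifies every differentiation under the integral and integration by parts below.

The following facts are proved in Appendix A.1.

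**Lemma 3.** *Let $X\sim q$ be log-concave and let $u>0$. Then:*

1. $0\preceq-\nabla^2\ln q_u\preceq\mathrm{Id}/u$.
2. $\|\nabla^3\ln q_u[v]\|_F\le2u^{-3/2}\|v\|$ *for all* $v\in\mathbb R^d$.
3. *If $|f|\le1$, then $y\mapsto\mathbb E[f(X)\mid Y_u=y]$ is $u^{-1/2}$-Lipschitz.*

**Heat flow calculus.** Define $\mathcal D_q=\partial_u-\frac12\Delta-\langle\nabla\ln q_u,\nabla\rangle$. For functions $\varphi,\psi$ of $(u,y)$, the heat equation and the product rule give

$$\frac{\mathrm d}{\mathrm du}\mathbb E_{q_u}\varphi=\mathbb E_{q_u}\mathcal D_q\varphi,\qquad\mathcal D_q(\varphi\psi)=\varphi\,\mathcal D_q\psi+\psi\,\mathcal D_q\varphi-\langle\nabla\varphi,\nabla\psi\rangle.\tag{2}$$

Posterior expectations satisfy $\mathcal D_q\varphi=0$, because $\varphi q_u$ solves the heat equation.

For a second distribution $\tilde q$, put $h=\ln(q_u/\tilde q_u)$, $A=-\nabla^2\ln q_u$ and $\tilde A=-\nabla^2\ln\tilde q_u$. Then

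$$\mathcal D_qh=-\tfrac12\|\nabla h\|^2,\qquad\mathcal D_q\nabla h=-\tilde A\nabla h.\tag{3}$$

The first identity follows from $\partial_u\ln q_u=\frac12(\Delta\ln q_u+\|\nabla\ln q_u\|^2)$. The second follows from the first, using $\nabla\mathcal D_q\varphi=\mathcal D_q\nabla\varphi+A\nabla\varphi$ and $\nabla^2h=\tilde A-A$.

We associate two quantities to the pair $(q,\tilde q)$:

$$I(u)=\mathbb E_{q_u}\|\nabla h\|^2,\qquad G(u)=\mathbb E_{q_u}\|\nabla^2h\|_F^2.$$

By (2) and (3), $-I'=G+2\,\mathbb E\langle\nabla h,\tilde A\nabla h\rangle$. Hence, for log-concave $\tilde q$,

$$G\le-I'\le G+2I/u.\tag{4}$$

### 3.2 Main framework: labels and retention

Draw a label $J$ with probabilities $w_i>0$, and then draw $X\sim p^J$. Write $\pi^i_s=w_ip^i_s/p_s$ for the posterior probability of label $i$, and $\pi_s^S=\sum_{i\in S}\pi_s^i$.

Let $(J',X')$ be a conditionally independent copy of $(J,X)$ given $Y_s$, where $s=e^{2t}-1$. Then $p[S^{\langle t\rangle}]$ is the law of $X'$ given $J\in S$. The *retention*

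$$R(t)=\mathbb P(J'\in S\mid J\in S)$$

is the agreement curve plotted in experiments. Appendix A.1 also proves the following.

**Lemma 4.** *The function $R$ is nonincreasing, and for all $t,t'\ge0$,*

$$\mathrm{TV}(p[S^{\langle t\rangle}],p^S)\le1-R(t),\qquad|R(t)-R(t')|\le\mathrm{TV}(p[S^{\langle t\rangle}],p[S^{\langle t'\rangle}]).$$

## 4 Master theorem for window widths

Let $\mathcal C$ be a class of log-concave densities on $\mathbb R^d$ that is closed under dilations and under passing to the posterior of $X$ given $Y_u=y$. The dimension enters our bound only through the following assumption, which we verify in Section 5.

**Assumption 1** (Frequency bound). There is $D\ge0$ such that every pair $q,\tilde q\in\mathcal C$ satisfies

$$G(1)\le500\,\big(N\,I(1)+De^{-N}\big)\qquad\text{for all }N\ge1.$$

### 4.1 Main result and proof

**Theorem 5.** *Let $p$ be a mixture of $K$ members of a class $\mathcal C$ satisfying Assumption 1. Let $S$ be a feature, $L=\ln(2/w_S)$ and $\kappa=L+\ln K$. For all $t,t'>0$,*

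$$\mathrm{TV}(p[S^{\langle t\rangle}],p[S^{\langle t'\rangle}])\lesssim\sqrt{L\kappa}\,\ln(e+D/\kappa)\,|\tau(t)-\tau(t')|.$$

We need two lemmas, proved in Appendices A.2 and A.3. The first controls the term produced by an integration by parts.

**Lemma 6.** *Let $\mu$ be a smooth positive probability density with $-\nabla^2\ln\mu\preceq2N\,\mathrm{Id}$, and let $h$ be smooth with $\|\nabla^2h\|_{\rm op}\le1$. Put*

$$\xi=\Delta h+\langle\nabla\ln\mu,\nabla h\rangle,\qquad V=\|\nabla^2h\|_F^2+N\|\nabla h\|^2.$$

*Then $\mathbb E_\mu\exp(\lambda|\xi|-\lambda^2V)\le2$ for $0\le\lambda\le1/2$.*

The second says that the decoy is close to the true component, even after conditioning on a rare event.

**Lemma 7.** *Under Assumption 1, suppose the components lie in $\mathcal C$ and are $1$-strongly log-concave. Let $N\ge1$ and $T=1+1/N$. Draw $\tilde J$ with probabilities $\pi_T^j(Y_T)$, using fresh randomness. Put $h=\ln(p_1^J/p_1^{\tilde J})$ and*

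$$V=\|\nabla^2h(Y_1)\|_F^2+N\|\nabla h(Y_1)\|^2.$$

*Then every probability measure $\mathbb Q\le\mathbb P/w$ satisfies $\mathbb E_{\mathbb Q}V\lesssim N^2\big(\ln(2K/w)+De^{-N}\big)$.*

*Proof of Theorem 5.* Fix a measurable $f$ with $|f|\le1$. Let $\Phi(s)=\mathbb E[\mathbf 1_{J\in S}f(X')]$, where $X'$ is drawn at noise level $s$. Fix $N\ge1$ and $\lambda\in(0,1/2]$, and define the increasing affine function

$$\Psi(x)=\lambda N^2\big(x+\ln K+De^{-N}\big)+x/\lambda.$$

In Steps 1 and 2 we show that, for any mixture of $K$ members of $\mathcal C$ that are $1/s$-strongly log-concave,

$$s\,|\Phi'(s)|\lesssim w_S\,\Psi\big(\ln(2/w_S)\big).\tag{5}$$

Step 3 removes strong log-concavity.

**Step 1: cancelling the shared motion.** By dilation we may take $s=1$. Write $\pi=\pi^S$, and set

$$F^i(y)=\mathbb E[f(X)\mid Y_s=y,J=i],\qquad F=\sum_i\pi^iF^i,\qquad z=\sum_i\pi^i\nabla F^i.$$

Then $\Phi(s)=\mathbb E_{p_s}[\pi F]$, so (2) gives $\Phi'(1)=-\mathbb E\langle\nabla\pi,\nabla F\rangle$. We have $|F^i|\le1$, and Lemma 3 gives $\|\nabla F^i\|\le1$ and $\|z\|\le1$.

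Define the vector fields

$$\zeta_i=(\mathbf 1_{i\in S}-\pi)(\nabla F+z)+(F^i-F)\nabla\pi.$$

They satisfy $\sum_i\pi^i\zeta_i=0$. Since $\sum_i\nabla\pi^i=0$ and $\sum_iF^i\nabla\pi^i=\nabla F-z$, they also satisfy

$$\sum_i\langle\nabla\pi^i,\zeta_i\rangle=\langle\nabla\pi,\nabla F+z\rangle+\langle\nabla F-z,\nabla\pi\rangle=2\langle\nabla\pi,\nabla F\rangle.$$

Now $\nabla\ln(p_1^i/p_1^j)=\nabla\ln\pi^i-\nabla\ln\pi^j$. It follows that, for *every* reference label $j$,

$$2\langle\nabla\pi,\nabla F\rangle=\sum_i\pi^i\big\langle\nabla\ln(p_1^i/p_1^j),\zeta_i\big\rangle.$$

Take $j=\tilde J$, with $T$, $\tilde J$ and $h$ as in Lemma 7. Because $\mathbb P(J=i\mid Y_1,Y_T,\tilde J)=\pi^i(Y_1)$, we obtain

$$-2\Phi'(1)=\mathbb E\langle\nabla h(Y_1),\zeta_J(Y_1)\rangle.\tag{6}$$

**Step 2: integrating by parts.** Each $\zeta_i$ is nearly the gradient of a bounded function. Let $g_i=\mathbf 1_{i\in S}F+\pi(F^i-F)$. Then $\zeta_i-\nabla g_i=(\mathbf 1_{i\in S}-\pi)z-\pi\nabla F^i$, so

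$$|g_i|\le\mathbf 1_{i\in S}+2\pi,\qquad\|\zeta_i-\nabla g_i\|\le\mathbf 1_{i\in S}+2\pi.\tag{7}$$

Given $(J,\tilde J,Y_T)$, the density of $Y_1$ is $\mu(y)\propto p_1^J(y)\,e^{-N\|y-Y_T\|^2/2}$. By Lemma 3, the pair $(\mu,h)$ satisfies the hypotheses of Lemma 6. With $\xi$ as in that lemma, conditional integration by parts gives $\mathbb E\langle\nabla h,\nabla g_J\rangle=-\mathbb E[g_J\,\xi]$.

Combining this with (6) and (7), we get

$$2|\Phi'(1)|\le3w_S\,\mathbb E_{\mathbb Q}\big[|\xi|+\|\nabla h\|\big],\qquad\text{where}\quad\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\frac{\mathbf 1_{J\in S}+2\pi(Y_1)}{3w_S}.$$

Here $\mathbb Q$ is a probability measure and $\mathbb Q\le\mathbb P/w_S$. Lemma 6 and (1) give

$$\mathbb E_{\mathbb Q}|\xi|\le\lambda\,\mathbb E_{\mathbb Q}V+\ln(2/w_S)/\lambda.$$

The same bound holds for $\mathbb E_{\mathbb Q}\|\nabla h\|$, since $\|\nabla h\|\le\lambda V+1/(4\lambda)$. Lemma 7 now yields (5).

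**Step 3: removing strong log-concavity.** Fix $s_0>0$ and $s\in[s_0,\frac32s_0]$. Put

$$r=\Big(\frac1s-\frac1{2s_0}\Big)^{-1},\qquad U=r\Big(\frac{Y_s}{s}-\frac{Y_{2s_0}}{2s_0}\Big).$$

Computing covariances shows that $U-X\sim\mathcal N(0,r\,\mathrm{Id})$ is independent of $(J,X,Y_{2s_0})$. Also, the posterior of $(J,X)$ given $(U,Y_{2s_0})$ equals its posterior given $Y_s$. So, conditionally on $Y_{2s_0}$, the experiment at noise level $s$ is the same experiment at noise level $r$ for the posterior mixture.

The components of that mixture lie in $\mathcal C$ and are $1/(2s_0)$-strongly log-concave, and the weight of $S$ is $\hat w=\pi^S_{2s_0}(Y_{2s_0})$. On our range of $s$, we have $r\ge2s_0$ and $\mathrm d\ln r/\mathrm d\ln s=r/s\le4$. We can therefore apply (5) conditionally, integrate in $r$, and average over $Y_{2s_0}$:

$$|\Phi(s)-\Phi(s_0)|\lesssim\mathbb E\big[\hat w\,\Psi(\ln(2/\hat w))\big]\ln\frac s{s_0}\le w_S\,\Psi(L)\ln\frac s{s_0}.$$

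The last inequality uses $\mathbb E\hat w=w_S$ and the concavity of $x\ln(2/x)$.

Chaining intervals and taking the supremum over $f$ bounds the total variation distance by $O(\Psi(L))\,|\tau(t)-\tau(t')|$. Finally, choose $N=\ln(e+D/\kappa)$ and $\lambda=\sqrt{L/\kappa}/(2N)$. Then $De^{-N}\le\kappa$, and so $\Psi(L)\le3N\sqrt{L\kappa}$. ∎

## 5 Instantiating the master theorem

### 5.1 General log-concave mixtures

The class of all log-concave densities has the two closure properties required in Section 4. The next lemma, proved in Appendix A.4, shows that it satisfies Assumption 1 with $D=d$.

**Lemma 8.** *For log-concave $q,\tilde q$ on $\mathbb R^d$ and $N\ge1$, we have $G(1)\le8e^4\big(N\,I(1)+de^{-N}\big)$.*

When $\ln K>d$, we use the distribution-free bound instead. A short proof is included in Appendix A.5.

**Lemma 9.** *For any mixture, with $L=\ln(2/w_S)$,*

$$\mathrm{TV}(p[S^{\langle t\rangle}],p[S^{\langle t'\rangle}])\lesssim\sqrt{L(L+d)}\,|\tau(t)-\tau(t')|.$$

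Theorem 5 and these two lemmas give our main bound.

**Theorem 10.** *Let $p$ be a mixture of $K$ log-concave densities on $\mathbb R^d$. Let $S$ be a feature and $L=\ln(2/w_S)$. For all $t,t'>0$,*

$$\mathrm{TV}(p[S^{\langle t\rangle}],p[S^{\langle t'\rangle}])\lesssim\sqrt{L(L+k)}\;\ln\Big(e+\frac d{L+k}\Big)\,|\tau(t)-\tau(t')|.$$

**Remark 1.** The theorem also controls the experiment of Georgiev et al. (2023), which restarts the sampler from an intermediate point of a trajectory. The restarted sample has feature $S$ with probability $\pi^S_s(Y_s)$. This is a reverse martingale, so its mean squared change between times $t$ and $t'$ equals $w_S|R(t)-R(t')|$. Lemma 4 and Theorem 10 bound this quantity.

### 5.2 Mixtures of Gaussians

**Theorem 11.** *If the components in Theorem 10 are Gaussian, with arbitrary means and positive definite covariances, then*

$$\mathrm{TV}(p[S^{\langle t\rangle}],p[S^{\langle t'\rangle}])\lesssim\sqrt{L(L+k)}\,|\tau(t)-\tau(t')|.$$

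*Proof.* Gaussians are closed under dilations and posteriors. For a Gaussian pair, the matrix $H=\nabla^2h$ is constant. Since $\mathrm{Cov}(q_1)\succeq\mathrm{Id}$,

$$I(1)\ge\mathrm{tr}\big(H\,\mathrm{Cov}(q_1)\,H\big)\ge\|H\|_F^2=G(1).$$

Thus Assumption 1 holds with $D=0$. Apply Theorem 5 if $\ln K\le d$, and Lemma 9 otherwise. ∎

## 6 Mixtures that attain the speed limit

In this section, the subscript $t$ refers to the Ornstein–Uhlenbeck forward process. Call a density $q$ *well-conditioned* if $\frac12\mathrm{Id}\preceq-\nabla^2\ln q\preceq\frac32\mathrm{Id}$.

**Theorem 12.** *For every $\epsilon\in(0,1/20]$ there is $C_\epsilon$ such that the following holds for all $K\ge2$ and $d\ge C_\epsilon$. In each case below, there is a mixture of at most $K$ well-conditioned densities, and there are times $\frac12\le t_1<t_2\le\frac32$, such that the feature $S=\{1\}$ satisfies $\mathrm{TV}(p[S^{\langle t\rangle}],p^1)\le\epsilon$ for $t\le t_1$, together with the stated properties.*

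*(a) Balanced feature. We have $|w_1-\frac12|\le\epsilon$, $\mathrm{TV}(p^1,p)\ge\frac12-2\epsilon$, and $\mathrm{TV}(p[S^{\langle t\rangle}],p)\le\epsilon$ for $t\ge t_2$. Moreover,*

$$t_2-t_1\le\frac{C_\epsilon}{\sqrt k\,\ln(e+d/k)}.$$

*(b) Rare feature. For any prescribed $L\in[C_\epsilon,k]$, we have $w_1\ge e^{-L}$ and $\mathrm{TV}(p[S^{\langle t\rangle}],p^1)\ge1-\epsilon$ for $t\ge t_2$. Moreover,*

$$t_2-t_1\le\frac{C_\epsilon}{\sqrt{Lk}\,\ln(e+d/k)}.$$

*(c) Gaussian components. If $k\ge C_\epsilon$, then (a) holds with Gaussian components and with the bound $t_2-t_1\le C_\epsilon/\sqrt k$.*

This answers the question from the introduction. Let $\Delta(K,d,w)$ be the infimum of the widths of all windows, over all mixtures of at most $K$ log-concave densities on $\mathbb R^d$ and all features of weight at least $w$.

**Corollary 13.** *For all $K\ge2$, all $d$ larger than an absolute constant, and all $w\in[e^{-k}/3,1/3]$,*

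$$\Delta(K,d,w)\asymp\frac1{\sqrt{k\ln(1/w)}\,\ln(e+d/k)}.$$

*Proof.* In this range $\ln(2/w)\asymp\ln(1/w)\lesssim k$, so Theorem 10 gives the lower bound. For the upper bound, take $\epsilon=1/20$ and $L=\min(k,\ln(1/w))\asymp\ln(1/w)$. Use Theorem 12(b) if $L\ge C_\epsilon$, and Theorem 12(a) otherwise. ∎

**The construction.** Let $\gamma$ be the standard Gaussian density. For a frequency $\omega\ge1$ and phases $\phi\in[0,2\pi)^d$, define

$$\ell^\phi_t(y)=\prod_{n=1}^d\big(1+a_t\cos(\omega e^{-t}y_n+\phi_n)\big),\qquad a_t=\frac{e^{-\omega^2(1-e^{-2t})/2}}{8\omega^2}.$$

By Mehler's formula, the forward process maps $\ell_0^\phi\gamma$ to $\ell_t^\phi\gamma$. The logarithm of each factor of $\ell_0^\phi$ has second derivative at most $\frac17+\frac1{49}$ in absolute value. Hence $\ell_0^\phi\gamma$ is well-conditioned after normalization.

Draw $\phi^1,\dots,\phi^M$ independently and uniformly. For $\theta>0$, set

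$$Z_t=\sum_{j=1}^M\ell_t^{\phi^j},\qquad p\propto(\theta+Z_0)\,\gamma.$$

This is a mixture of $M+1$ components with $p^1=\gamma$. Its retention is $R(t)=\int\frac\theta{\theta+Z_t}\,\gamma$.

For each fixed $y$, the summands of $Z_t(y)$ are i.i.d. with mean one, and their law does not depend on $y$. Let $\ell_t$ denote a random variable with this law, and put

$$\Lambda(t)=\mathbb E[\ell_t\ln\ell_t],\qquad m(t)=\mathbb E\min(\theta,\ell_t).$$

Averaging over the phases gives

$$\mathbb E[1-R(t)]\le\frac{M\,m(t)}\theta,\qquad\mathbb E\,R(t)\le\frac\theta{M\,m(t)}.\tag{8}$$

To see this, let $\Sigma=\sum_j\min(1,\ell_t^{\phi^j}/\theta)$. The first bound follows from $Z_t/(\theta+Z_t)\le\Sigma$. For the second, note that $\theta/(\theta+Z_t)\le1/(1+\Sigma)$. By convexity, the expectation of the latter only increases if each summand of $\Sigma$ is replaced by a Bernoulli variable with the same mean $\beta=m(t)/\theta$. Finally, $\mathbb E[1/(1+\mathrm{Bin}(M,\beta))]\le1/(M\beta)$.

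The next lemma, proved in Appendix A.6, tunes the frequency.

**Lemma 14.** *There are absolute constants $c_0,c_1\in(0,1/100]$ with the following property. For every $0<b\le c_0d$, one can choose $\omega\ge1$ so that, with $\rho=c_1\ln(e+d/b)$,*

$$\Lambda(1)=b,\qquad(\ln\Lambda)'\le-\rho\ \text{ on }[0,2],\qquad\mathbb E\,\ell_t^{1+\alpha}\le e^{(\alpha+3\alpha^2)\Lambda(t)}\ \text{ for }|\alpha|\le1.\tag{9}$$

*Furthermore, (9) implies that for each $\delta\in(0,1]$ there are $\alpha,\alpha'\in[0,1]$ with*

$$e^{\alpha b}\,\mathbb E\,\ell_{1-\delta}^{1-\alpha}\le e^{-b\rho^2\delta^2/12},\qquad e^{-\alpha'b}\,\mathbb E\,\ell_{1+\delta}^{1+\alpha'}\le e^{-b\min(1,\rho\delta)^2/48}.\tag{10}$$

*Proof of Theorem 12(a).* Take $b=\min(\ln K,c_0d)\asymp k$ and $\theta=M=\lceil e^b\rceil-1$. Then $M+1\le K$ and $e^b/2\le M\le e^b$. Let $A\ge1$ be a large constant depending on $\epsilon$, and set

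$$\delta=\frac A{\rho\sqrt b},\qquad t_1=1-\delta,\qquad t_2=1+\delta.$$

Since $\rho\sqrt b\gtrsim\ln d$, we have $\delta\le1/2$ for large $d$.

At time $t_1$, use $\min(\theta,\ell)\le\theta^\alpha\ell^{1-\alpha}$ together with (8) and (10). This gives $\mathbb E[1-R(t_1)]\le e^{-A^2/12}$.

At time $t_2$, we bound $\eta=\mathbb E\int|Z_{t_2}/M-1|\,\gamma$. There are two cases.

- Suppose $b\ge A$. For independent centered $\xi_j$ and $1\le r\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_j\xi_j|^r\le2\sum_j\mathbb E|\xi_j|^r$. Combining it with $\mathbb E|\ell-1|^r\le2\,\mathbb E\ell^r$ and (10) gives
$$\eta^{1+\alpha'}\le4M^{-\alpha'}\,\mathbb E\,\ell_{t_2}^{1+\alpha'}\le8e^{-A/48}.$$
- Suppose $b<A$. Then $\Lambda(t_2)\le be^{-\rho\delta}\le Ae^{-\sqrt A}$, and (9) gives $\eta^2\le\mathrm{Var}(\ell_{t_2})\le e^{4\Lambda(t_2)}-1$.

For large $A$, we can therefore fix phases for which both $1-R(t_1)\le\epsilon$ and $\int|Z_{t_2}/M-1|\,\gamma\le\epsilon$. Lemma 4 gives the claim for $t\le t_1$.

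The number $z=\int Z_t\gamma/M$ does not depend on $t$, and $|z-1|\le\epsilon$. Hence $w_1=1/(1+z)$ is within $\epsilon$ of $1/2$, and

$$\mathrm{TV}(p^1_{t_2},p_{t_2})=\frac1{2(1+z)}\int|Z_{t_2}/M-z|\,\gamma\le\epsilon.$$

Data processing gives the claim for $t\ge t_2$. Testing against the function $\mathbb P(J=1\mid X=\cdot)$ gives $\mathrm{TV}(p^1,p)\ge R(0)-w_1\ge\frac12-2\epsilon$. ∎

*Proof of Theorem 12(b).* Take $b=c_0k$, $\theta=e^b$, $A=12/\epsilon$, and

$$\delta=\frac{\sqrt{L/k}}{2\ln(e+d/b)}\le\frac12.$$

Then $\rho\delta\le1$ and $b\rho^2\delta^2=12c_2L$, where $c_2=c_0c_1^2/48$. For large $L$, (10) gives

$$m(1-\delta)\le e^{-c_2L},\qquad1-m(1+\delta)=\mathbb E(\ell_{1+\delta}-\theta)_+\le\theta^{-\alpha'}\mathbb E\,\ell_{1+\delta}^{1+\alpha'}\le e^{-c_2L/4}\le\tfrac12.$$

The function $m$ is continuous and does not depend on $M$. Consider the first times in $[1-\delta,1+\delta]$ at which it reaches the levels $A^{2n}e^{-c_2L}\le1/2$, for $n=0,1,2,\dots$. There are $\Omega(L/\ln A)$ such levels. So two consecutive times $t_1<t_2$ satisfy

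$$m(t_2)=A^2m(t_1),\qquad m(t_1)\ge e^{-c_2L},\qquad t_2-t_1\lesssim\frac{\delta\ln A}L.$$

The last inequality is the required bound on $t_2-t_1$.

Now choose $M=\lceil\theta/(A\,m(t_1))\rceil\le2\theta/(A\,m(t_1))$. For large $L$, we have $M+1\le3e^{c_0k+c_2L}\le K$. By (8) and the definition of $p$,

$$\mathbb E[1-R(t_1)]\le\frac2A,\qquad\mathbb E\,R(t_2)\le\frac1A,\qquad\mathbb E\frac1{w_1}=1+\frac M\theta\le3e^{c_2L}.$$

By Markov's inequality, some choice of phases makes all three quantities at most four times these bounds. For this choice, $w_1\ge e^{-L}$, $1-R(t_1)\le\epsilon$ and $R(t_1)-R(t_2)\ge1-\epsilon$. Since $p[S^{\langle0\rangle}]=p^1$, Lemma 4 gives both total variation claims. ∎

*Proof of Theorem 12(c).* Keep $b$ and $M$ as in part (a). Give weight $1/2$ to $p^1=\mathcal N(0,(1+P)\mathrm{Id})$. Split the remaining weight equally among $M$ components $\mathcal N(\mu_j,\mathrm{Id})$, where the $\mu_j\sim\mathcal N(0,P\,\mathrm{Id})$ are independent.

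For fixed $y$, the likelihood ratios $p_t^j(y)/p_t^1(y)$ of these $M$ components are i.i.d. with mean one. Let $\ell_t$ be one such ratio, evaluated at $y\sim p_t^1$. With $x=Pe^{-2t}$, Gaussian integration gives, for $|\alpha|\le1$,

$$\Lambda(t)=\frac d2\ln(1+x),\qquad\mathbb E\,\ell_t^{1+\alpha}=e^{\alpha\Lambda}\Big(1-\frac{\alpha^2x}{1+x}\Big)^{-d/2}\le e^{(\alpha+\alpha^2)\Lambda}.$$

Choose $P$ so that $\Lambda(1)=b$. Then $P\le1$, and $-(\ln\Lambda)'\ge2/(1+x)\ge1$. So (9) holds with $\rho=1$, and $\delta=A/\sqrt b\le1/2$ for large $k$.

The proof of (a) used only (9), the first bound in (8), and the fact that the summands are i.i.d. with mean one for fixed $y$. It therefore applies with $p_t^1$ in place of $\gamma$. ∎

## 7 Conclusion

We determined, up to constants, the narrowest critical window that a mixture of $K$ log-concave distributions can have. Three factors sharpen a window, and they multiply. Competition among components contributes $\sqrt{\ln K}$, rarity of the feature contributes $\sqrt{\ln(1/w)}$, and the non-Gaussian shape of the components contributes $\ln(e+d/\ln K)$.

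**Limitations and future directions.** Theorem 10 holds for all weights, but we prove it sharp only for $e^{-k}/3\le w\le1/3$. Our windows are intervals fixed in advance, and a single trajectory may commit more abruptly at a random time inside one. We treat the exact reverse SDE, which leaves learned scores and the probability flow ODE open. Finally, the extremal mixtures are designed examples. It would be interesting to measure the ratio $G/I$ between classes of a trained model, to see whether natural features behave like the Gaussian case or like the oscillatory one.

## A Deferred proofs

### A.1 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The posterior of $X$ given $Y_u=y$ is $1/u$-strongly log-concave. Take expectations under this posterior, and let $\bar X=X-\mathbb EX$. Differentiating in $y$ gives

$$\nabla^2\ln q_u=\frac{\mathrm{Cov}(X)}{u^2}-\frac{\mathrm{Id}}u,\qquad\nabla^3\ln q_u=\frac{\mathbb E\,\bar X^{\otimes3}}{u^3},\qquad\nabla\,\mathbb Ef(X)=\frac{\mathbb E[f(X)\bar X]}u.$$

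The Poincaré inequality gives $\mathrm{Cov}(X)\preceq u\,\mathrm{Id}$. This proves item 1, and item 3 follows by Cauchy–Schwarz.

For a symmetric matrix $H$, the Poincaré inequality also gives $\mathrm{Var}(\bar X^\top H\bar X)\le4u\,\mathbb E\|H\bar X\|^2\le4u^2\|H\|_F^2$. Hence $\mathbb E[\langle v,\bar X\rangle\,\bar X^\top H\bar X]\le2u^{3/2}\|v\|\,\|H\|_F$, which proves item 2. ∎

*Proof of Lemma 4.* We have $w_SR(t)=\mathbb E[\pi^S_s(Y_s)^2]$, and $\pi_s^S(Y_s)$ is a reverse martingale. So $R$ is nonincreasing.

The pairs $(J,X)$ and $(J',X')$ are exchangeable, so $X$ and $X'$ have the same law on the event $\{J\in S,\,J'\in S\}$. Thus $p^S$ and $p[S^{\langle t\rangle}]$ share a sub-measure of mass $R(t)$. This proves the first inequality.

For the second, note that $R(t)$ is the integral against $p[S^{\langle t\rangle}]$ of the fixed $[0,1]$-valued function $\mathbb P(J\in S\mid X=\cdot)$. ∎

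### A.2 Proof of Lemma 6

For $|\lambda|\le1/2$, the map $y\mapsto y+\lambda\nabla h(y)$ is a diffeomorphism of $\mathbb R^d$. Hence

$$1=\int\mu(y+\lambda\nabla h)\,\det(\mathrm{Id}+\lambda\nabla^2h)\,\mathrm dy.$$

By Taylor's theorem,

$$\ln\mu(y+\lambda\nabla h)\ge\ln\mu(y)+\lambda\langle\nabla\ln\mu,\nabla h\rangle-\lambda^2N\|\nabla h\|^2.$$

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\ln\det(\mathrm{Id}+\lambda\nabla^2h)\ge\lambda\Delta h-\lambda^2\|\nabla^2h\|_F^2.$$

Therefore $\mathbb E_\mu e^{\lambda\xi-\lambda^2V}\le1$. Add the bounds for $\lambda$ and $-\lambda$. ∎

### A.3 Proof of Lemma 7

Put $\kappa=\ln(2K/w)$, $\beta_{ij}=\mathbb Q(J=i,\tilde J=j)$ and $h_u=\ln(p^J_u/p_u^{\tilde J})$. Let $I_{ij}$ and $G_{ij}$ be the quantities $I$ and $G$ for the pair $(p^i,p^j)$, and set

$$\bar I=\sum_{i,j}\beta_{ij}I_{ij},\qquad\bar G=\sum_{i,j}\beta_{ij}G_{ij}.$$

**Step 1: decoupling the labels from the observation.** Let $u\in[1,3]$. When $\beta_{ij}>0$, let $\nu_{ij}$ be the $\mathbb Q$-law of $Y_u$ given $J=i$ and $\tilde J=j$. Since $\mathbb Q\le\mathbb P/w$, we have $\nu_{ij}\le p_u^i/(w\beta_{ij})$. The density $p_u^i$ is $\frac14$-strongly log-concave, so Talagrand's inequality gives

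$$\sum_{i,j}\beta_{ij}\,\mathrm W_2^2(\nu_{ij},p_u^i)\le8\sum_{i,j}\beta_{ij}\ln\frac1{w\beta_{ij}}\le8\ln\frac{K^2}w\le16\kappa.$$

Any $c$-Lipschitz map $\varphi$ into a Euclidean space satisfies $\mathbb E_\nu\|\varphi\|^2\le2\,\mathbb E_{\nu'}\|\varphi\|^2+2c^2\,\mathrm W_2^2(\nu,\nu')$. By Lemma 3, $\nabla h_u$ is $1$-Lipschitz and $\nabla^2h_u$ is $4$-Lipschitz in Frobenius norm. Applying this comparison in both directions gives

$$\bar I(u)\le2\,\mathbb E_{\mathbb Q}\|\nabla h_u(Y_u)\|^2+32\kappa,\qquad\mathbb E_{\mathbb Q}V\lesssim\bar G(1)+N\bar I(1)+N\kappa.\tag{11}$$

**Step 2: a bound on average over noise levels.** Define

$$\mathcal E_i=\int_T^3\|\nabla\ln\pi_u^i(Y_u)\|^2\,\mathrm du.$$

Under $\mathbb P(\cdot\mid J=i)$, the time reversal of $Y$ is a diffusion with drift $\nabla\ln p_u^i$ and space-time generator $-\mathcal D_{p^i}$. Apply Itô's formula and the first identity in (3) to the pair $(p^i,p)$. This gives

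$$\ln\pi_T^i(Y_T)-\ln\pi_3^i(Y_3)=\mathcal M+\tfrac12\mathcal E_i,$$

where $\mathcal M$ is the terminal value of a continuous martingale with quadratic variation $\mathcal E_i$.

The exponential supermartingale bound is $\mathbb E[e^{-\mathcal M/2-\mathcal E_i/8}\mid J=i]\le1$. Since $\pi_T^i\le1$, it implies $\mathbb E[\pi_3^J(Y_3)^{1/2}e^{\mathcal E_J/8}]\le1$. We also have $\mathbb E[1/\pi_3^J(Y_3)]=K$. Hölder's inequality with exponents $3/2$ and $3$ now gives

$$\mathbb E\,e^{\mathcal E_J/12}\le K^{1/3}.$$

Under $\mathbb P$, the pairs $(\tilde J,(Y_u)_{u\ge T})$ and $(J,(Y_u)_{u\ge T})$ have the same law. So the same bound holds for $\mathcal E_{\tilde J}$. By (1), both $\mathbb E_{\mathbb Q}\mathcal E_J$ and $\mathbb E_{\mathbb Q}\mathcal E_{\tilde J}$ are at most $12\kappa$.

Since $\nabla h_u=\nabla\ln\pi_u^J-\nabla\ln\pi_u^{\tilde J}$, (11) gives $\int_T^3\bar I(u)\,\mathrm du\le160\kappa$. In particular, some $u_*\in[1+\frac1N,1+\frac2N]$ satisfies $\bar I(u_*)\le160N\kappa$.

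**Step 3: a bound at noise level one.** By dilation, Assumption 1 gives $u^2G_{ij}(u)\le500(Nu\,I_{ij}(u)+De^{-N})$. Hence, on $[1,3]$,

$$\bar G\le500\,(N\bar I+De^{-N}).$$

Combined with (4), this gives $-\bar I'\le502N(\bar I+De^{-N})$. Since $u_*-1\le2/N$, Grönwall's inequality yields

$$\bar I(1)\lesssim\bar I(u_*)+De^{-N}\lesssim N\kappa+De^{-N}.$$

Consequently $\bar G(1)\lesssim N^2\kappa+NDe^{-N}$. Substituting both bounds into (11) completes the proof. ∎

### A.4 Proof of Lemma 8

We may assume $q\ne\tilde q$. Gaussian convolution is injective, so $I(u)>0$ for all $u>0$. Define the *frequency* $n(u)=G(u)/I(u)$. All expectations below are under $q_u$.

Let $H=\nabla^2h$. Differentiating the second identity in (3) gives

$$\mathcal D_qH=-\tilde AH-HA+\nabla^3\ln\tilde q_u[\nabla h].$$

Using (2), $\tilde A\succeq0$, Lemma 3 and Cauchy–Schwarz, we obtain

$$G'\le-\mathbb E\|\nabla H\|_F^2-2\,\mathbb E\,\mathrm{tr}(HAH)+4u^{-3/2}\sqrt{GI}.$$

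Let $\mathcal L=\Delta+\langle\nabla\ln q_u,\nabla\rangle$. The integrated Bochner formula states that $\mathbb E(\mathcal L\varphi)^2=\mathbb E\|\nabla^2\varphi\|_F^2+\mathbb E\langle\nabla\varphi,A\nabla\varphi\rangle$. Applying it to each coordinate of $\nabla h$ gives

$$\mathbb E\|\mathcal L\nabla h\|^2=\mathbb E\|\nabla H\|_F^2+\mathbb E\,\mathrm{tr}(HAH).$$

Moreover $G=-\mathbb E\langle\nabla h,\mathcal L\nabla h\rangle$, so $\mathbb E\|\mathcal L\nabla h\|^2\ge G^2/I$. Since $A\succeq0$, we conclude that

$$G'\le-G^2/I+4u^{-3/2}\sqrt{GI}.$$

Now combine this with (4). The quadratic terms cancel:

$$n'=\frac{G'}I-n\frac{I'}I\le-n^2+4u^{-3/2}\sqrt n+n\Big(n+\frac2u\Big)\le\frac{4n}u+\frac2{u^2}.$$

Thus $n'\le8(n+1)$ on $[\frac12,1]$, and so

$$n(1)+1\le e^4\,(n(u)+1)\qquad\text{for all }u\in[\tfrac12,1].\tag{12}$$

If $n(1)\le3e^4N$, the lemma follows at once. Otherwise, (12) gives $n\ge2N$ on $[\frac12,1]$. By (4), $I'\le-nI$, so $I(1)\le e^{-N}I(\frac12)$. By (12) again, $n(1)\le2e^4n(\frac12)$. Multiplying these two bounds gives

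$$G(1)\le2e^4e^{-N}G(\tfrac12)\le8e^4de^{-N}.$$

The last step uses $\|H\|_{\rm op}\le2$ at $u=\frac12$, which follows from Lemma 3. ∎

### A.5 Proof of Lemma 9

Use the notation $\Phi$, $\pi$, $F$ from the proof of Theorem 5. We can write $\Phi(s)=\int(\pi p_s)(Fp_s)/p_s$, where each of the three factors is the Gaussian convolution of a fixed signed measure. The logarithmic derivative of the Gaussian kernel with respect to $\ln s$ is $\chi=\frac12(\|B_s\|^2/s-d)$. Hence

$$s\,\Phi'(s)=\mathbb E\big[\chi\,\big(\mathbf 1_{J\in S}F+\pi f(X)-\pi F\big)\big].$$

It follows that $s|\Phi'(s)|\le3w_S\,\mathbb E_{\mathbb Q}|\chi|$, where $\mathbb Q$ has density $(\mathbf 1_{J\in S}+2\pi(Y_s))/(3w_S)$.

For $|\lambda|\le1/2$, we have $\mathbb Ee^{\lambda\chi}=(1-\lambda)^{-d/2}e^{-\lambda d/2}\le e^{\lambda^2d/2}$. So (1) gives $\mathbb E_{\mathbb Q}|\chi|\le L/\lambda+\lambda d/2$ for $0<\lambda\le1/2$. Take $\lambda=\frac12\sqrt{L/(L+d)}$ and integrate in $\ln s$. ∎

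### A.6 Proof of Lemma 14

For a uniform angle $\phi$, we have $\Lambda(t)=d\,\psi(a_t)$, where

$$\psi(a)=\mathbb E\big[(1+a\cos\phi)\ln(1+a\cos\phi)\big]=\sum_{j\ge1}\frac{a^{2j}\,\mathbb E\cos^{2j}\phi}{2j(2j-1)}.$$

In particular, $\psi(a)\ge a^2/4$ and $a\psi'(a)\ge2\psi(a)$.

**Choice of $\omega$.** We have

$$\Lambda(1)\ge\frac{d\,e^{-\omega^2}}{256\,\omega^4}\ge\frac d{256}\,e^{-3\omega^2}.$$

Let $c_0=e^{-3}/256$. Then $\Lambda(1)\ge b$ at $\omega=1$, while $\Lambda(1)\to0$ as $\omega\to\infty$. By continuity, some $\omega\ge1$ gives $\Lambda(1)=b$. For this choice, $\omega^2\ge\max\big(1,\frac13\ln\frac d{256b}\big)\gtrsim\ln(e+d/b)$. On $[0,2]$,

$$(\ln\Lambda)'\le2(\ln a_t)'=-2\omega^2e^{-2t}\le-2e^{-4}\omega^2.$$

This is at most $-\rho$ if $c_1$ is small enough.

**Moments.** Under the law tilted by $\ell_t$, the variable $\ln\ell_t$ has mean $\Lambda(t)$ and is a sum of $d$ independent terms. Each term lies in an interval of length $\ln\frac{1+a_t}{1-a_t}\le\frac{16}7a_t$. By Hoeffding's lemma and $da_t^2\le4\Lambda(t)$,

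$$\ln\mathbb E\,\ell_t^{1+\alpha}\le\alpha\Lambda(t)+\tfrac{32}{49}\alpha^2da_t^2\le(\alpha+3\alpha^2)\Lambda(t).$$

This proves (9).

**Proof of (10).** At time $1-\delta$, write $\Lambda=be^x$, where $x\ge\rho\delta$. Take $\alpha=(\Lambda-b)/(6\Lambda)$. By (9), the logarithm of the first expression in (10) is at most

$$-\frac{(\Lambda-b)^2}{12\Lambda}=-\frac b3\sinh^2\frac x2\le-\frac{b\rho^2\delta^2}{12}.$$

At time $1+\delta$, we have $b-\Lambda\ge b(1-e^{-\rho\delta})\ge\frac b2\min(1,\rho\delta)$. Take $\alpha'=(b-\Lambda)/(6b)$. The logarithm of the second expression in (10) is at most

$$-\alpha'(b-\Lambda)+3\alpha'^2b=-\frac{(b-\Lambda)^2}{12b}\le-\frac{b\min(1,\rho\delta)^2}{48}.$$

This completes the proof. ∎
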